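# The Price of One-Shot Weak-to-Strong Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Shift (Lu, Guo and Kong, 2026) corrects an aligned target model in one shot, using a calibrated helper and a predictor of the target's mean output. A batch method, which sees the whole law of that output, can gain more. We determine how much of the batch gain a richer predictor can recover under cross-entropy loss.

The predictor may report the exact conditional expectations of any $d^K$ features fixed in advance, where $d$ is the vocabulary size. The aggregation rule is arbitrary, and the benchmark is the best logit bias of range at most $R$. For $K\ge2$, $R\ge 2\log K$ and $d\ge C(K^2+R)\log^4K$, the best guaranteed fraction of the benchmark is $\Theta(\log K/R)$. As $K\to\infty$ it is $(2+o(1))\log K/R$. Thus, when $d\ge e^R$, recovering a fixed fraction requires a predictor whose size is doubly exponential in $R$. In contrast, $O(R)$ predictors of size $d^2$ suffice if they are fitted one after another.

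## 1 Introduction

Weak-to-strong jailbreaking steers a large aligned model with two small ones (Zhao et al., 2025). Lu et al. (2026) explain it as forecast aggregation. A *helper* reports a calibrated forecast $h$ of the pre-alignment token. A *predictor* reports the mean $q$ of the *target's* forecast $P$, conditional on $h$. Under cross-entropy, their Gradient Shift rule adds $\log(h/q)$ to the target's logits. This lowers the expected loss by at least $\mathrm{KL}(h\|q)$, and no rule can guarantee more.

Their bound is tight because the target might always equal the predictor, and then there is nothing more to gain. When the target varies with the context, much more may be available. The batch method of Kong et al. (2026) obtains this larger gain without labels, but it needs the law of the target's output. Lu et al. present one-shot operation as an advantage over that method. How much gain does it give up?

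One might hope to close the gap with a better predictor. A model that regresses the target's probabilities could also regress its logits, its entropy, its top-ranked tokens or its higher moments. We allow all of these. The predictor reports the conditional means of $N$ arbitrary features of $P$, and the rule uses them in any way.

Our benchmark $B_R$ is the gain of the best logit bias whose entries differ by at most $R$. The table shows the best gain that can be guaranteed in terms of $B_R$, for large enough vocabularies.

| Predictor reports | Size | Best guaranteed gain |
|---|---|---|
| the mean, as in Lu et al. (for $B_R\le 0.01$) | $d$ | $\Theta(B_R^2/R^2)$ |
| second moments | $d^2$ | $\Theta(B_R/R)$ |
| the best possible features (for $R\ge2\log K$, $K\to\infty$) | $d^K$ | $(2+o(1))\,B_R\log K/R$ |

**Contributions**

1. **A lower bound for all feature predictors.** On a large vocabulary, no scheme with $d^K$ features guarantees more than a fraction $(2+o(1))\log K/R$ of $B_R$. Moreover, a scheme that never harms the target can be held to a gain of $O(\log K/R)$ in an environment where alignment is exactly a logit bias and undoing it gains a constant.

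2. **A matching rule.** Moment Shift uses the moments of order $K$ and attains the leading constant $2$. Among rules that use only the mean and never harm the target, Gradient Shift has the best guarantee in terms of $B_R$, up to a constant, when $B_R\le0.01$.

3. **A separation from refitting.** For $d\ge e^R$, recovering a fixed fraction $\rho\in(0,1)$ in one shot takes $d^{\exp((\rho/2+o(1))R)}$ features. With sequential refitting, $O(Rd^2)$ features suffice.

### 1.1 Related Work

**Jailbreaking and steering.** Logit arithmetic with a pair of small models appears in DExperts (Liu et al., 2021) and in Zhao et al. (2025). We take the model and the conditional minimax objective from Lu et al. (2026). Their analysis treats the mean predictor and does not compare it quantitatively with the batch gain.

**Calibration.** Kong et al. (2026) find the exact worst-case gain when the joint law of the two models' outputs is known. Our results concern the range between their information model and that of Lu et al. Predictors of several independent labels, which report higher moments, are studied by Johnson et al. (2024) and Ahdritz et al. (2024). The latter show that order-$K$ calibration approaches full higher-order calibration in Wasserstein distance. Our question needs a multiplicative guarantee, and a lower bound against features other than moments.

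**Non-adaptive queries.** A feature predictor is a set of non-adaptive statistical queries with exact answers. Daniely and Feldman (2019) and Dagan and Feldman (2020) prove exponential lower bounds for non-adaptive queries with inexact answers. The second paper is closest to ours. It treats large-margin classification and specially chosen convex losses, without matching upper bounds.

We borrow its plan of matching moments and then hiding the coordinates, which is also the idea behind the pattern matrix method (Sherstov, 2011). Our moment-matching pair is a variant of the dual polynomial for OR (Špalek, 2008; Bun and Thaler, 2015). The new step places this pair inside a flow between tokens. That step respects the helper's calibration, handles rules that inspect the current forecast, and gives the sharp constant.

**Matrix scaling.** Fitting a logit bias is a matrix scaling problem, and Gradient Shift is one Sinkhorn step. Theorem 4.3(i) is the standard progress estimate for such a step (Altschuler et al., 2017; Dvurechensky et al., 2018). The case $K=2$ of our rule, and its iteration, adapt the box-constrained Newton method (Cohen et al., 2017; Allen-Zhu et al., 2017). Zheng et al. (2017) use polynomial approximation for non-interactive logistic regression.

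## 2 Setup and Problem Statement

Let $\mathcal Y$ be a set of $d$ tokens and $\Delta$ its probability simplex. We write $\delta_y$ for the point mass at $y$. Logarithms are natural.

### 2.1 Environments

As in Lu et al., we condition on the helper's output $h\in\Delta$. An *environment* for $h$ is a joint law $\mathcal D$ of the target's forecast $P\in\Delta$ and the pre-alignment token $Y$, with $Y\sim h$ and $\mathbb E[-\log P_Y]<\infty$. The condition $Y\sim h$ says that the helper is calibrated. Put $q=\mathbb E P$. The *gain* of a map $g:\Delta\to\Delta$ is its reduction in cross-entropy:

$$\operatorname{gain}_{\mathcal D}(g)=\mathbb E\log\frac{g(P)_Y}{P_Y}\in[-\infty,\infty).$$

### 2.2 The Batch Benchmark

For $s\in\mathbb R^d$, let $\operatorname{osc}(s)=\max_y s_y-\min_y s_y$ be its range, and let $g_s(p)_y=p_ye^{s_y}/\langle p,e^s\rangle$. The gain of this logit bias is the concave function

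$$J(s)=\langle s,h\rangle-\mathbb E\log\langle P,e^s\rangle .$$

Our benchmark is

$$B_R=\max_{\operatorname{osc}(s)\le R}J(s)\ \ge 0.$$

It depends only on $h$ and the law of $P$, so a batch method attains it without labels.

An environment is *planted with range $R$* if $Y$ has law $g_s(P)$ given $P$, for some $s$ of range $R$. Alignment is then exactly a logit bias. In this case $B_R=J(s)$, and no function of $P$ gains more.

### 2.3 One-Shot Schemes

**Definition 2.1.** A *one-shot scheme of width $N$* specifies, for each $h$, a bounded measurable feature map $\phi:\Delta\to\mathbb R^N$ and a measurable rule $f:\Delta\times\mathbb R^N\to\Delta$. In environment $\mathcal D$, the predictor reports $\bar\phi=\mathbb E\phi(P)$ and the scheme outputs $f(P,\bar\phi)$.

The scheme is *safe* if its gain is nonnegative in every environment. It has *ratio* $\rho$ if its gain is at least $\rho B_R$ in every environment. Let $\rho^*(N,d,R)$ be the supremum of the achievable ratios.

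Here "safe" refers only to prediction loss. Any scheme with a positive ratio is safe. Gradient Shift is the safe scheme with $\phi(p)=p$ and $f(p,q)_y\propto p_yh_y/q_y$, where $0/0=0$. Randomizing $f$ cannot help, because the loss is convex.

## 3 Optimal Rule: Moment Shift

Put $w=e^{s-\min_y s_y}$. Then

$$J(s)=\langle s,h-q\rangle-\Psi(s),\qquad \Psi(s)=\mathbb E\big[\log\langle P,w\rangle-\langle P,\log w\rangle\big].$$

The first term is known from the mean. The second is a Jensen gap of the logarithm. We approximate it by the Jensen gap of a polynomial whose second derivative is close to that of the logarithm in relative terms.

**Lemma 3.1.** For an integer $K\ge2$ and $r>0$, define $\varepsilon$ by

$$1+\varepsilon=\coth^4\!\big(\lfloor K/2\rfloor\operatorname{artanh}e^{-r/2}\big).\tag{1}$$

There is a polynomial $Q$ of degree at most $K$ with $z^{-2}\le-Q''(z)\le(1+\varepsilon)z^{-2}$ on $[1,e^r]$.

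**Definition 3.2 (Moment Shift).** The predictor reports $\mathbb E[P^{\otimes K}]$. The rule outputs $g_{\hat s}(P)$, where $\hat s$ maximizes

$$\hat J(s)=\langle s,h-q\rangle-\mathbb E\big[Q(\langle P,w\rangle)-\langle P,Q(w)\rangle\big]$$

over $\operatorname{osc}(s)\le r$. Here $Q(w)$ is taken entrywise.

The report determines all moments of order at most $K$, so it determines $\hat J$. The width is $d^K$.

### 3.1 Examples

**Second moments.** For $K=2$ we can take $Q(z)=-z^2/2$, and $1+\varepsilon=e^{2r}$. The rule maximizes $\langle s,h-q\rangle-\frac12\mathbb E\operatorname{Var}_{y\sim P}(w_y)$. We use $r=1/8$.

**Higher moments.** The error $\varepsilon$ is small once $K$ is large compared with $e^{r/2}$. Moments of order $K$ therefore evaluate all biases of range up to nearly $2\log K$.

## 4 Theoretical Guarantees

Our main result is that no choice of features improves on moments, to leading order. Throughout, $C$ is a sufficiently large absolute constant and $\Lambda=\log(eK)$.

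**Theorem 4.1 (Price of one shot).** Let $K\ge2$ be an integer, $R\ge2\log K$ and $d\ge C(K^2+R)\log^4K$. Then

$$\frac{\max\{1/12,\ 2\log K-C\log\Lambda\}}{R}\ \le\ \rho^*(d^K,d,R)\ \le\ \frac{2\log K+C\log\Lambda}{R}.$$

Moment Shift attains the left-hand side for every $d$.

The obstruction persists when the benchmark is bounded away from zero and a logit bias undoes alignment exactly.

**Theorem 4.2 (Planted bias).** Let $K\ge2$ be an integer, $R\ge1$ and $d\ge C(K^2+R)\log^4K$. For every safe scheme of width $d^K$, there is a planted environment with range $R$ in which $B_R\ge1/200$ and the scheme gains at most $C\log K/R$.

For the original predictor, the dependence on $B_R$ is quadratic.

**Theorem 4.3 (Mean predictor).** Let $R\ge1$.

(i) Gradient Shift gains at least $2B_R^2/R^2$ in every environment.

(ii) If $d\ge R+2$ and $0<b\le0.01$, there is a planted environment with range $R$ and $B_R=b$ in which every safe scheme with $\phi(p)=p$ gains at most $160\,b^2/R^2$.

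In particular, no rule using only the mean has a positive ratio when $d\ge R+2$.

Finally, we compare one large predictor with several small ones.

**Corollary 4.4 (One shot versus refitting).**

(i) Fix $\rho\in(0,1)$ and let $R\to\infty$ with $d\ge e^R$. The least width $N$ of a one-shot scheme with ratio $\rho$ satisfies $\log_dN=e^{(\rho/2+o(1))R}$.

(ii) Let $R\ge1$. Suppose that $T$ predictors of width $d^2$ are used, and the features of each may depend on the earlier reports. Then ratio $1-e^{-T/(24R)}$ is achievable.

**Proof Sketch.** We describe the impossibility results; complete proofs are in Appendix A. View $h-q$ as probability mass that must flow from a bottom group of tokens to a top group. It has two routes. One is a long path, along which the target is undecided between adjacent tokens. The other is a shortcut, made of forecasts that are uniform on $n\approx K^2$ tokens.

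In the first environment, nearly all shortcut forecasts miss the top group. The flow takes the path, and a logit bias earns about $R$ per unit of flow. In the second, every shortcut forecast contains a top token. The shortcut carries the flow, and even forces it backwards along the path.

The target's forecasts on the path are the same in both environments. A rule that gains there in the first therefore loses there in the second. It can recoup that loss only on the shortcut, which pays at most $\log n$ per unit of flow. This gives the ratio $\log n/R$. We make the two shortcuts agree on all $d^K$ features by matching moments, choosing the top group at random, and correcting the small remaining discrepancy exactly.

## 5 Discussion

**Limitations.** The results concern cross-entropy at a single token, and the impossibility results need a large vocabulary. They cover predictors that report conditional means of features chosen before the environment. A model trained directly to maximize $J$ falls outside this class, since such training is a batch method. Theorem 4.2 uses safety in all environments, including those that are not planted. We do not know whether the number of rounds in Corollary 4.4(ii) is necessary.

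**Broader Impact.** The proofs use nothing specific to jailbreaking. The same limits hold when the helper represents a safer distribution or a specialist's knowledge. In the worst case, refitting a small predictor is far more effective than enlarging it.

## 6 Impact Statement

This paper is theoretical and evaluates no attack on a deployed model. Its impossibility results are worst-case statements. They do not certify that any particular aligned model resists steering.

## References

- G. Ahdritz, A. Gollakota, P. Gopalan, C. Peale and U. Wieder. Provable uncertainty decomposition via higher-order calibration. arXiv:2412.18808, 2024.
- Z. Allen-Zhu, Y. Li, R. Oliveira and A. Wigderson. Much faster algorithms for matrix scaling. FOCS, 2017.
- J. Altschuler, J. Weed and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.
- M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. Information and Computation, 2015.
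- M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS, 2017.
- Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.
- A. Daniely and V. Feldman. Locally private learning without interaction requires separation. NeurIPS, 2019.
- P. Dvurechensky, A. Gasnikov and A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. ICML, 2018.
- D. D. Johnson, D. Tarlow, D. Duvenaud and C. J. Maddison. Experts don't cheat: learning what you don't know by predicting pairs. ICML, 2024.
- Y. Kong, M. Song, Y. Wang and Y. Wu. Calibration without ground truth. arXiv:2601.19862, 2026.
- A. Liu et al. DExperts: decoding-time controlled text generation with experts and anti-experts. ACL, 2021.
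- Y. Lu, Y. Guo and Y. Kong. Jailbreaking LLMs via calibration. arXiv:2602.00619, 2026.
- A. A. Sherstov. The pattern matrix method. SIAM Journal on Computing, 2011.
- R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
- X. Zhao et al. Weak-to-strong jailbreaking on large language models. ICML, 2025.
- K. Zheng, W. Mou and L. Wang. Collect at once, use effectively: making non-interactive locally private learning possible. ICML, 2017.

## A Omitted Proofs

### A.1 Guarantees for Moment Shift

**Proof of Lemma 3.1.** Put $\ell=\lfloor K/2\rfloor$, $\kappa=e^r$ and $a=\operatorname{artanh}\kappa^{-1/2}$, so that $\cosh 2a=(\kappa+1)/(\kappa-1)$. Let $T_\ell$ be the Chebyshev polynomial, and set

$$\zeta=\frac1{\cosh 2\ell a},\qquad \chi(z)=\zeta\,T_\ell\!\left(\frac{\kappa+1-2z}{\kappa-1}\right).$$

Then $\chi(0)=1$ and $|\chi|\le\zeta$ on $[1,\kappa]$. Choose $Q$ with

$$-Q''(z)=\left(\frac{1-\chi(z)}{(1-\zeta)z}\right)^2 .$$

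The right side is a polynomial of degree $2\ell-2$, so $\deg Q\le K$. On $[1,\kappa]$, the quantity $-z^2Q''(z)$ lies between $1$ and $\big(\frac{1+\zeta}{1-\zeta}\big)^2=\coth^4(\ell a)$. ∎

**Lemma A.1.** Let $\mathcal C$ be a closed convex set that contains $0$, is invariant under adding constants, and consists of vectors of range at most $r$. Put $\lambda=\max\{0,1-\varepsilon(1+r)\}$. A maximizer $\hat s$ of $\hat J$ on $\mathcal C$ satisfies $J(\hat s)\ge\lambda\max_{\mathcal C}J$.

**Proof.** The maxima exist because $\mathcal C$ is compact modulo constants. Both $Q-\log$ and $(1+\varepsilon)\log-Q$ are concave on $[1,e^r]$. Jensen's inequality gives, for $s\in\mathcal C$,

$$\langle s,h-q\rangle-(1+\varepsilon)\Psi(s)\le\hat J(s)\le J(s).\tag{2}$$

Since $\hat J(0)=0$, this settles the case $\lambda=0$. Assume $\lambda>0$.

Fix $p\in\Delta$ and $s\in\mathcal C$, and let $G(x)=\log\langle p,e^{xs}\rangle-x\langle p,s\rangle$. Then $G(0)=G'(0)=0$. The function $v=G''$ is the variance of $s$ under $g_{xs}(p)$, and $v'$ is the third central moment. Hence $|v'|\le rv$.

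Put $I=\int_0^\lambda xv(x)\,dx$. Taylor's formula gives

$$\lambda G(1)-G(\lambda)=\lambda\int_0^1(1-x)v\,dx-\int_0^\lambda(\lambda-x)v\,dx\ge(1-\lambda)I.$$

Integration by parts gives

$$G(\lambda)-I=\int_0^\lambda(\lambda-2x)v\,dx=-\int_0^\lambda x(\lambda-x)v'\,dx\le rI.$$

Together these yield $\lambda G(1)\ge\big(1+\frac{1-\lambda}{1+r}\big)G(\lambda)=(1+\varepsilon)G(\lambda)$. Averaging over $P$, we obtain $(1+\varepsilon)\Psi(\lambda s)\le\lambda\Psi(s)$. By (2),

$$J(\hat s)\ge\hat J(\hat s)\ge\hat J(\lambda s)\ge\lambda J(s).\qquad∎$$

**Proof of the left inequality in Theorem 4.1.** Since $J$ is concave and $J(0)=0$, we have $B_r\ge(r/R)B_R$ for $r\le R$. By Lemma A.1, Moment Shift has ratio $\lambda r/R$.

Using only second moments and $r=1/8$ gives $\lambda=1-\frac98(e^{1/4}-1)>\frac23$. This yields ratio $1/(12R)$.

For the other bound take $r=2\log(K/(3\Lambda))\le R$. If $r\le0$, the bound is nonpositive and there is nothing to prove. Otherwise $\lfloor K/2\rfloor\operatorname{artanh}e^{-r/2}\ge(K/3)e^{-r/2}=\Lambda$. By (1), $\varepsilon\le\coth^4\Lambda-1=O(K^{-2})$. Therefore

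$$\lambda r\ge r-\varepsilon r(1+r)\ge2\log K-2\log\Lambda-O(1).\qquad∎$$

### A.2 Two Shortcuts with the Same Features

Fix an integer $k\ge1$ and $0<\eta\le1/20$. Put

$$c=\lceil4/\eta\rceil+1,\qquad n=ck^2.\tag{3}$$

**Lemma A.2.** There are probability laws $\alpha,\beta$ on $\{0,\dots,n\}$ with equal moments up to order $k$, such that $\alpha(0)\ge1-\eta$, $\beta(0)=0$ and $\beta(1)\ge1-\eta$.

**Proof.** On the $k+2$ nodes $0,1,c,4c,\dots,k^2c$, take the divided-difference weights $\omega(a)\propto\prod_{a'\ne a}(a-a')^{-1}$, scaled so that $\omega(0)=1$. They annihilate all polynomials of degree at most $k$. Direct computation gives

$$\omega(1)=-\prod_{j=1}^k\frac{cj^2}{cj^2-1}\le-1$$

and

$$|\omega(cj^2)|=\frac1{cj^2-1}\prod_{\substack{1\le i\le k\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac1{cj^2-1}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac2{(c-1)j^2}.$$

Thus $\sum_j|\omega(cj^2)|\le\eta$. The positive and negative parts of $\omega$ have the same mass, which is at most $1+\eta$. Normalizing them gives $\alpha$ and $\beta$. ∎

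Let $M\ge4$ be even, and call the elements of $[n]\times[M]$ *block tokens*. We regard them as a subset of $\mathcal Y$. For $x\in[M]^n$, let $p_x$ be uniform on $\{(i,x_i):i\in[n]\}$.

A *signing* $\sigma$ consists of functions $\sigma_1,\dots,\sigma_n:[M]\to\{\pm1\}$, each taking both values $M/2$ times. Its *top group* is $A=\{(i,j):\sigma_i(j)=1\}$. Define a law $\mu_\sigma$ on $[M]^n$ in three steps:

1. Draw $a\sim\alpha$.
2. Draw a uniform $\tau\in\{\pm1\}^n$ with exactly $a$ positive entries.
3. Draw each $x_i$ uniformly from $\sigma_i^{-1}(\tau_i)$, independently.

Define $\nu_\sigma$ in the same way from $\beta$. In both cases $p_x(A)=a/n$.

**Lemma A.3.** Suppose that

$$(N+d)\,d^2\le\eta^2(M-1)^{k+1}.\tag{4}$$

For every $\phi:\Delta\to\mathbb R^N$, there are a signing $\sigma$ and nonnegative measures $\xi^+,\xi^-$ on $[M]^n$, of equal mass at most $\eta/d$, with the following property. The measures $\mu_\sigma+\xi^-$ and $\nu_\sigma+\xi^+$ give the same integrals to $\phi(p_x)$ and to $p_x$.

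**Proof.** Work in $L^2$ of the uniform law on $[M]^n$, and identify measures with their densities. Given $\tau$, the density of $x$ is $\prod_i(1+\tau_i\sigma_i(x_i))$. Hence

$$\psi_\sigma:=\mu_\sigma-\nu_\sigma=\sum_{S\subseteq[n]}c_S\,\sigma_S,\qquad\sigma_S(x)=\prod_{i\in S}\sigma_i(x_i).$$

Here $c_S$ is the difference between the two expectations of $\prod_{i\in S}\tau_i$. It does not depend on $\sigma$, and $|c_S|\le2$.

Given $a$, any $j$ specified entries of $\tau$ are all positive with probability $\binom aj/\binom nj$. So $\mathbb E[\prod_{i\in S}\tau_i\mid a]$ is a polynomial in $a$ of degree at most $|S|$. By Lemma A.2, $c_S=0$ for $|S|\le k$.

Now draw the $\sigma_i$ independently and uniformly. For $j\ne j'$ we have $\mathbb E\,\sigma_i(j)\sigma_i(j')=-1/(M-1)$. So, in one coordinate, the operator $F\mapsto\mathbb E[\langle\sigma_i,F\rangle\sigma_i]$ is $(M-1)^{-1}$ times the projection onto mean-zero functions.

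For $F$ on $[M]^n$, write the orthogonal decomposition $F=\sum_SF_S$, where $F_S$ depends only on the coordinates in $S$ and has mean zero in each. Taking tensor products gives

$$\mathbb E\langle\sigma_S,F\rangle^2=(M-1)^{-|S|}\|F_S\|_2^2 .$$

For $S\ne S'$, the variables $\langle\sigma_S,F\rangle$ and $\langle\sigma_{S'},F\rangle$ are orthogonal, because $\sigma_i$ and $-\sigma_i$ have the same law. Therefore

$$\mathbb E\langle\psi_\sigma,F\rangle^2\le4(M-1)^{-(k+1)}\|F\|_2^2 .$$

Let $U$ be the span of the coordinates of $x\mapsto\phi(p_x)$ and $x\mapsto p_x$. It contains the constants and has dimension at most $N+d$. Let $\xi$ be the orthogonal projection of $\psi_\sigma$ onto $U$. Summing the last bound over an orthonormal basis of $U$ and using (4) gives $\mathbb E\|\xi\|_2^2\le4\eta^2/d^2$.

Fix a signing with $\|\xi\|_1\le\|\xi\|_2\le2\eta/d$. Since $\langle\xi,1\rangle=\langle\psi_\sigma,1\rangle=0$, the positive and negative parts $\xi^\pm$ have equal mass at most $\eta/d$. Finally, $(\mu_\sigma+\xi^-)-(\nu_\sigma+\xi^+)=\psi_\sigma-\xi$ is orthogonal to $U$. ∎

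### A.3 The Two Environments

We describe an environment by a finite list of *components*. Each has a mass, a forecast $p$, and a law $\pi$ for $Y$ that is supported within the support of $p$. A component is drawn with probability proportional to its mass. For every map $g$, its contribution to the gain, per unit mass, is

$$\sum_y\pi_y\log\frac{g(p)_y}{p_y}\le\mathrm{KL}(\pi\|p).\tag{5}$$

The *residual* of a list is the mass-weighted sum of $\pi-p$.

**Proposition A.4.** Let $k,\eta,n,M,N$ be as above, with (4) holding. Let $L\ge1$ be an integer with $d\ge nM+L$, and let $0<t\le1/2$. Put $\gamma=\log\frac{1+t}{1-t}$ and $W=L+4$. There is an $h\in\Delta$ such that every $\phi:\Delta\to\mathbb R^N$ admits environments $\mathcal D_1,\mathcal D_2$ for $h$ with these properties.

(a) $\mathbb E_{\mathcal D_1}\phi(P)=\mathbb E_{\mathcal D_2}\phi(P)$.

(b) $\mathcal D_1$ is planted with range $L\gamma$. For $0\le R\le L\gamma$, it satisfies

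$$WB_R\ge \frac{tR}2-\frac{R^2}{8L}.$$

(c) Every map $g:\Delta\to\Delta$ satisfies

$$W\big(\operatorname{gain}_{\mathcal D_1}(g)+t\operatorname{gain}_{\mathcal D_2}(g)\big)\le\Big(\frac{t(1+t)}2+6\eta\Big)\log n .$$

**Proof.**

**Step 1: The helper.** Choose $nM$ block tokens and $L-1$ further *path tokens*. Give weight $4/(nM)$ to each block token and weight $1$ to each path token. Then add $1/d$ to the weight of every token in $\mathcal Y$. The total weight is $W$. Let $h$ be the normalized weights. It does not depend on $\phi$.

**Step 2: The components.** Given $\phi$, take $\sigma$ and $\xi^\pm$ from Lemma A.3. Let level $L$ be the top group $A$, and let level $0$ be the other block tokens. Let levels $1,\dots,L-1$ be the individual path tokens. Write $u_j$ for the uniform law on level $j$. Set $s=j\gamma$ on level $j$, and $s=0$ on unused tokens.

Put $p^\circ=(u_0+u_L)/2$, which is uniform on the block tokens, and

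$$D=\int\big(g_s(p_x)-p_x\big)\,d\xi^-(x).$$

The vector $D$ is supported on the block tokens and sums to zero. It also satisfies $|D_y|\le\eta/d\le\eta/(nM)$. Hence $p^\circ+D/\eta$ is a probability vector bounded by $2p^\circ$.

In $\mathcal D_1$, every component with forecast $p$ has label law $g_s(p)$. The table gives the remaining data. The number $\theta$ is chosen in Step 3.

| Component | Forecast | Mass in $\mathcal D_1$ | Mass in $\mathcal D_2$ | Label law in $\mathcal D_2$ |
|---|---|---|---|---|
| path, $1\le j\le L$ | $(u_{j-1}+u_j)/2$ | $1$ | $1$ | $u_{j-1}$ |
| shortcut | $p_x$ | $\mu_\sigma\{x\}$ | $\nu_\sigma\{x\}$ | $(1-\theta)p_x+\theta\,p_x(\cdot\mid A)$ |
| correction | $p_x$ | $\xi^-\{x\}$ | $\xi^+\{x\}$ | $p_x$ |
| repair | $p^\circ$ | $\eta$ | $\eta$ | $p^\circ+D/\eta$ |

The conditional law $p_x(\cdot\mid A)$ exists on the support of $\nu_\sigma$, because $\beta(0)=0$.

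**Step 3: Calibration.** In $\mathcal D_1$, the $j$th path component has label law $\frac{1-t}2u_{j-1}+\frac{1+t}2u_j$. The path residuals therefore telescope to $\frac t2(u_L-u_0)$ in $\mathcal D_1$, and to $-\frac12(u_L-u_0)$ in $\mathcal D_2$.

The shortcut components are invariant under all permutations of block tokens that map blocks to blocks and preserve $A$. These permutations act transitively on level $0$ and on level $L$. So the shortcut residuals are $F_1(u_L-u_0)$ in $\mathcal D_1$ and $\theta F_2(u_L-u_0)$ in $\mathcal D_2$, where

$$F_1=\mathbb E_{\mu_\sigma}[g_s(p_x)(A)-p_x(A)]\in[0,\eta],$$

$$F_2=\mathbb E_{\nu_\sigma}[1-p_x(A)]\ge(1-\eta)(1-1/n)\ge1-2\eta .$$

The first bound holds because $g_s(p_x)=p_x$ whenever $p_x(A)=0$.

The correction and repair components together have residual $D$ in $\mathcal D_2$. In $\mathcal D_1$ they have residual $D+\eta F_0(u_L-u_0)$, for some $F_0\in[0,1/2]$. The total residuals thus agree if we set

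$$\theta=\frac{(1+t)/2+F_1+\eta F_0}{F_2}\le\frac{1+t}2+4\eta<1.\tag{6}$$

By Lemma A.3, the mass-weighted sums of the forecasts also agree. Hence both lists put the same label mass on each token.

We compute this mass in $\mathcal D_1$. Each path token receives exactly $1$. Apart from the correction, each of levels $0$ and $L$ receives at most $\frac34+1+\eta\le2$, spread uniformly over $nM/2$ tokens. The correction adds at most $1/d$ to any token. So no token exceeds its weight from Step 1.

Fill each token's deficit, in both lists, with a component whose forecast and label law are $\delta_y$. Both lists now have total mass $W$ and label marginal $h$. They define the environments $\mathcal D_1$ and $\mathcal D_2$. Their forecast laws differ only in the shortcut and correction components, so Lemma A.3 gives (a).

**Step 4: The benchmark.** Since $g_s(\delta_y)=\delta_y$, the environment $\mathcal D_1$ is planted with range $L\gamma$. On any of its components, the contribution of $g_{\lambda s}$ is concave in $\lambda$, zero at $\lambda=0$ and nonnegative at $\lambda=1$. It is therefore nonnegative for all $\lambda\in[0,1]$.

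Take $\lambda=R/(L\gamma)$, so that $\lambda s$ has range $R$. Each of the $L$ path components contributes

$$\frac{tR}{2L}-\log\cosh\frac R{2L}\ge\frac{tR}{2L}-\frac{R^2}{8L^2}.$$

Summing proves (b).

**Step 5: An arbitrary rule.** On a path component with forecast $p$, the label law in $\mathcal D_1$ plus $t$ times the label law in $\mathcal D_2$ equals $(1+t)p$. By (5), the path contributes at most $0$ to the left side of (c). So does every component whose label law equals its forecast.

Three kinds of component remain in $\mathcal D_1$: the shortcuts that meet $A$, the correction and the repair. Each kind has mass at most $\eta$, and its likelihood ratios $\pi_y/p_y$ are at most $n$. By (5), they contribute at most $3\eta\log n$.

In $\mathcal D_2$, the shortcuts contribute at most $\theta\log n$, by convexity of KL and $p_x(A)\ge1/n$. The repair contributes at most $\eta\log2$.

The total is at most $(3\eta+t\theta+t\eta)\log n$. With (6) and $t\le1/2$, this proves (c). ∎

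### A.4 Proofs of Theorems 4.1 and 4.2

**Choice of $k$ and $M$.** Both proofs use $N=d^K$ and a value of $\eta$ with $1/\eta=O(\Lambda^2)$. Put $k=\lceil C_0K\Lambda\rceil$. By (3), $\log4n\le2\log C_0+O(\Lambda)$. For a large enough absolute constant $C_0$, we therefore have

$$k\ge4K(1+\log4n),\qquad n=O(K^2\Lambda^4).$$

Both proofs also use $L=O(R\Lambda^2)$. The hypothesis on $d$ then gives $d\ge\max\{12n,2L\}$.

Let $M$ be the largest even integer not exceeding $d/(2n)$. Then $nM+L\le d$ and $M-1\ge d/(4n)\ge3$. In particular,

$$d\le4n(M-1)\le(M-1)^{1+\log4n}.$$

Since $1/\eta\le n\le d$, it follows that

$$(N+d)d^2\eta^{-2}\le d^{K+5}\le d^{4K}\le(M-1)^k .$$

Thus (4) holds.

Given a safe scheme, apply Proposition A.4 to the feature map that the scheme uses for $h$. By (a), the scheme applies the same map $g$ in both environments. Safety gives $\operatorname{gain}_{\mathcal D_2}(g)\ge0$, so (c) yields

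$$W\operatorname{gain}_{\mathcal D_1}(g)\le\Big(\frac{t(1+t)}2+6\eta\Big)\log n.\tag{7}$$

**Proof of the right inequality in Theorem 4.1.** Take $t=1/(2\Lambda)$, $\eta=t^2/6$ and $L=\lceil R/t^2\rceil$. Since $\gamma\ge2t$, we have $R\le L\gamma$. Part (b) gives $WB_R\ge\frac{tR}2(1-t/4)$.

A scheme with ratio $\rho>0$ is safe. By (7),

$$\rho R\le\frac{1+3t}{1-t/4}\log n\le(1+4t)\log n\le2\log K+4\log\Lambda+O(1).\qquad∎$$

**Proof of Theorem 4.2.** Take $\eta=1/20$, $L=\lceil R\rceil$, $\gamma=R/L\in[1/2,1]$ and $t=\tanh(\gamma/2)$. Concavity of $\tanh$ on $[0,1/2]$ gives $0.46\gamma\le t<1/2$. The environment $\mathcal D_1$ is planted with range $R$. By (b),

$$B_R\ge\frac L{L+4}\Big(\frac{t\gamma}2-\frac{\gamma^2}8\Big)\ge\frac{0.105\,\gamma^2}5\ge\frac1{200}.$$

By (7), the scheme gains at most $(\log n)/W=O(\log K/R)$. ∎

**Remark A.5.** The right inequality in Theorem 4.1 also holds if all forecasts must have full support. Replace each forecast $p$ by $\tilde p=(1-\zeta)p+\zeta\mathbf 1/d$, keep the labels, and apply Proposition A.4 to $p\mapsto\phi(\tilde p)$. Each gain increases by at most $-\log(1-\zeta)$, and $B_R$ decreases by at most $\zeta e^R$. Now let $\zeta\to0$.

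### A.5 Proof of Theorem 4.3

**(i)** We first recall the bound of Lu et al. Since $\mathbb E\langle P,h/q\rangle=1$, Gradient Shift gains

$$\mathrm{KL}(h\|q)-\mathbb E\log\langle P,h/q\rangle\ge\mathrm{KL}(h\|q).$$

Since $\Psi\ge0$, every $s$ of range at most $R$ satisfies $J(s)\le\langle s,h-q\rangle\le R\cdot\mathrm{TV}(h,q)$. Pinsker's inequality now gives $\mathrm{KL}(h\|q)\ge2B_R^2/R^2$.

**(ii)** Take $L,\gamma,t$ as in the proof of Theorem 4.2. Use tokens $0,\dots,L$, with $s_j=j\gamma$, and put $s=0$ elsewhere. Let $\kappa$ be the KL divergence of $\mathrm{Bernoulli}(\frac{1+t}2)$ from $\mathrm{Bernoulli}(\frac12)$. Then $\kappa\ge t^2/2>0.02$. Put $m=b/(L\kappa)$, so that $mL\le1/2$.

Both environments give mass $m$ to each forecast $(\delta_{j-1}+\delta_j)/2$, for $1\le j\le L$.

- In $\mathcal D_1$, such a forecast has label $j$ with probability $\frac{1+t}2$, and label $j-1$ otherwise. The remaining mass is split equally between the forecasts $\delta_0$ and $\delta_L$, which are always correct.
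- In $\mathcal D_2$, it has label $j$ with probability $\frac{1-t}2$, and label $j-1$ otherwise. The remaining mass has forecast $(\delta_0+\delta_L)/2$ and label law $\frac{1-\theta}2\delta_0+\frac{1+\theta}2\delta_L$, where $\theta=2mt/(1-mL)\le1$.

The two environments have the same mean forecast and the same residual $\frac{mt}2(\delta_L-\delta_0)$. They therefore share both $q$ and $h$. The first is planted with range $R$, and $B_R=mL\kappa=b$.

On each path component, the two label laws average to the forecast. By (5) and $\mathrm{KL}\le\chi^2$, every map $g$ satisfies

$$\operatorname{gain}_{\mathcal D_1}(g)+\operatorname{gain}_{\mathcal D_2}(g)\le(1-mL)\theta^2\le8m^2t^2\le\frac{32b^2}{(Lt)^2}\le\frac{160b^2}{R^2}.$$

The last step uses $Lt\ge0.46R$. A safe scheme with $\phi(p)=p$ applies the same $g$ in both environments and has $\operatorname{gain}_{\mathcal D_2}(g)\ge0$. ∎

### A.6 Proof of Corollary 4.4

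**(i)** Fix $0<\zeta<\min\{\rho,1-\rho\}/2$, and put $K_\pm=\lceil e^{(\rho/2\pm\zeta)R}\rceil$. For large $R$ and $d\ge e^R$, both values satisfy the hypotheses of Theorem 4.1. That theorem gives $\rho^*(d^{K_\pm},d,R)=\rho\pm2\zeta+o(1)$. Since $\rho^*$ is nondecreasing in the width, $d^{K_-}<N\le d^{K_+}$ for large $R$. Now let $\zeta\to0$.

**(ii)** Start from $s_0=0$. Given $s_j$ of range at most $R$, let the next predictor report the second moments of $g_{s_j}(P)$. For this corrected target, the gain of a further bias $v$ is $J(s_j+v)-J(s_j)$. Apply Lemma A.1 to it, with $K=2$, $r=1/8$ and

$$\mathcal C=\{v:\operatorname{osc}(v)\le1/8,\ \operatorname{osc}(s_j+v)\le R\}.$$

Call the maximizer $\hat v$, and put $s_{j+1}=s_j+\hat v$.

If $s^*$ attains $B_R$, then $(s^*-s_j)/(16R)\in\mathcal C$. Since $J$ is concave and $\lambda>2/3$,

$$J(s_{j+1})-J(s_j)\ge\frac{B_R-J(s_j)}{24R}.$$

After $T$ rounds, the map $g_{s_T}$ gains $J(s_T)\ge(1-e^{-T/(24R)})B_R$. ∎
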